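# THE MINIMAX COVERAGE OF NARROW BANDS FOR THE DISTRIBUTION FUNCTION OF VECTOR CHANCE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Summary.** Kiefer and Wolfowitz [2] proved that the sample distribution function (d.f.) in $m$ dimensions is asymptotically minimax when errors are measured on the scale $n^{-1/2}$. We ask how far below that scale it remains a good center for a band. For each fixed $m\ge2$ and all half-widths $C/n\le\epsilon\le cn^{-1/2}$, Theorem 1 determines, up to factors depending only on $m$, the logarithm of the largest coverage probability which any procedure can guarantee. By Theorem 2, the sample d.f. attains this order when $n\epsilon\ge C(\log n)^{m-1/2}$. When $n\epsilon\le c(\log n)^{m-1/2}$, its worst-case coverage is zero, as is that of every reweighting of the sample. The minimax coverage itself changes form only at the smaller width $n^{-1}(\log n)^{m-1}$. Below that width it is governed by the metric entropy of the class of copulas in the uniform norm, which is shown to be of order $\epsilon^{-1}\log^m(1/\epsilon)$ (Theorem 3).

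## 1. Introduction and preliminaries

The asymptotic minimax character of the sample d.f. $S_n$ was established in [1] for one dimension and in [2] for several; a general theory is given in [3]. Applied to continuous approximations of a zero-one loss, Theorem 1 of [2] has the following consequence. For fixed $r<r'$, no band of half-width $rn^{-1/2}$ has a worst-case coverage which exceeds, by more than $o(1)$, that of the band of half-width $r'n^{-1/2}$ about $S_n$.

When $r\to0$ both coverages vanish, and this statement no longer distinguishes between procedures. We compare the rates at which they vanish. The comparison also has a meaning at ordinary confidence levels, since it tells us how many narrow bands are needed to make up a confidence set.

We now give the notation. The integer $m\ge2$ is fixed. The letters $c,C$ denote positive constants which depend only on $m$ and may change at each appearance, and $a\asymp b$ means $cb\le a\le Cb$. Write $O_x=\{z\in R^m:z\le x\}$. A finite signed measure $\sigma$ is identified with the function $x\mapsto\sigma(O_x)$, and $\|\cdot\|$ denotes the supremum norm of a function.

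The statistician observes independent chance vectors $Z_1,\dots,Z_n$ with unknown d.f. $F$. As in [2], a procedure $\phi$ may be randomized, and the function $g$ which it selects need not be a d.f. Define

$$\pi_n(\epsilon)=\sup_\phi\inf_F P_{F,\phi}\{\|g-F\|\le\epsilon\},\qquad \pi_n^*(\epsilon)=\inf_FP_F\{\|S_n-F\|\le\epsilon\}.\tag{1.1}$$

The infima are over all d.f.'s on $R^m$. Our proofs show that Theorems 1 and 2 also hold when they are over the continuous ones. Let $M_n(\epsilon)$ be the least $M$ for which some procedure produces a list of $M$ functions such that, for every $F$, one of them is within $\epsilon$ of $F$ with probability at least $0.95$. Choosing a member of the list at random gives

$$\pi_n(\epsilon)\ge0.95/M_n(\epsilon).\tag{1.2}$$

Finally, put

$$r=n^{1/2}\epsilon,\qquad L=\log(1/r),\qquad \Phi_n(\epsilon)=\min\Big\{\frac{L^{2m-1}}{n\epsilon^2},\ \frac{L^m}{\epsilon}\Big\}.\tag{1.3}$$

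**THEOREM 1.** *If $C/n\le\epsilon\le cn^{-1/2}$, then*
$$\log(1/\pi_n(\epsilon))\asymp\Phi_n(\epsilon).$$
*If also $n\epsilon\ge C\log n$, then $\log M_n(\epsilon)\asymp\Phi_n(\epsilon)$.*

**THEOREM 2.** (a) *If $Cn^{-1}(\log n)^{m-1/2}\le\epsilon\le cn^{-1/2}$, then*
$$\log(1/\pi_n^*(\epsilon))\asymp\log(1/\pi_n(\epsilon))\asymp L^{2m-1}/(n\epsilon^2).$$

(b) *For each $n\ge C$ there is a continuous $F$ such that*
$$\|\sigma-F\|>cn^{-1}(\log n)^{m-1/2}$$
*for every signed measure $\sigma$ carried by at most $n$ points of the support of $F$. Hence, if $n\epsilon\le c(\log n)^{m-1/2}$, then $S_n$, and every other estimator which only assigns real weights to the observations, has worst-case coverage zero.*

A *copula* is a d.f. on $[0,1]^m$ with uniform marginals. Copulas form the class $\mathfrak F^*$ of [2].

**THEOREM 3.** *For $\epsilon\le c$, the logarithm of the least number of uniform balls of radius $\epsilon$ needed to cover all copulas is of order $\epsilon^{-1}\log^m(1/\epsilon)$.*

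Thus there are two critical widths. The sample d.f. breaks down at $n\epsilon\asymp(\log n)^{m-1/2}$, where $\Phi_n\asymp n$. The first expression in (1.3) nevertheless remains correct down to $n\epsilon\asymp(\log n)^{m-1}$, where $\Phi_n\asymp n\log n$.

The closest earlier results are of three kinds. First, $r^{-2}L^{2m-1}$ is the order of the small ball exponent of the Brownian sheet. The upper bound is in [5]. The lower bound is due to Talagrand [4] for $m=2$, and to Bilyk, Neumayer and Ullrich [6] and Wengiel [7] in higher dimensions. These theorems concern the Gaussian limit under one $F$, whereas Theorem 1 concerns all procedures and all $F$ at finite $n$, and locates the width at which the Gaussian answer becomes wrong.

Second, $(\log n)^{m-1/2}$ is the order of the discrepancy in Tusnády's problem, by the upper bound of Nikolov [9] and the lower bounds of [7] and [8]. Theorem 2(b) is a relative of those lower bounds in which arbitrary weights are allowed. It is known that every $F$ admits some $n$ points with error $O(n^{-1}(\log n)^{m-1/2})$ [10], and that random samples are close to sets of low discrepancy [11]. Theorem 2(a) gives the worst-case probability that the unaltered sample has a prescribed small error.

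Third, the case $m=2$ of Theorem 3 is in essence the result of Wei and Yi [12] on approximate range counting. For $m\ge3$, the best bounds known to us place the exponent of the logarithm between $m-\frac12$ (from [6] and the duality of [13]) and $m+\frac12$ (from [10]).

Besides Hoeffding's inequality and the one-dimensional inequality of [1], we shall use the following results.

**A.** Let $(\eta_i,Z_i)$, $1\le i\le n$, be independent pairs with $|\eta_i|\le1$. Let $\mu$ be the average of the laws of the $Z_i$, and put
$$\alpha=n^{-1/2}\sum_i(\eta_i\delta_{Z_i}-E\eta_i\delta_{Z_i}).$$
For every Borel set $A$ and $t\ge1$,
$$P\Big\{\sup_x|\alpha(A\cap O_x)|>C\big((t\mu(A))^{1/2}+tn^{-1/2}\big)\Big\}\le e^{-t}.\tag{1.4}$$
Indeed, symmetrization and the entropy bound for Vapnik–Chervonenkis classes [14] bound the expected supremum by $Cn^{-1/2}E(\#\{i:Z_i\in A\})^{1/2}\le C\mu(A)^{1/2}$. Talagrand's inequality for independent summands ([15], Theorem 1.1) then gives (1.4). In particular, $P\{\|\alpha\|\le C\}\ge\frac12$.

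**B.** (Nikolov [9].) For any $z_1,\dots,z_k\in R^m$ there are signs $\xi_i$ with $\|\sum\xi_i\delta_{z_i}\|\le C\log^{m-1/2}(2k)$.

**C.** (Sklar's theorem; see [16].) If $F$ has marginals $F_i$, then $F(z)=G(F_1(z_1),\dots,F_m(z_m))$ for some copula $G$. Every copula satisfies $|G(x)-G(y)|\le\sum|x_i-y_i|$. We may therefore suppose that $Z_{ji}=F_i^{-1}(U_{ji})$, where $U_1,\dots,U_n$ are independent with d.f. $G$.

For a positive integer $\ell$ we shall always write
$$q=2^\ell,\qquad N=2^\ell\ell^{m-1}.$$
Sections 2 to 4 bound the coverage from below. Section 5 constructs the unfavorable d.f.'s, and Section 6 completes the proofs.

## 2. A short code for the sample deviations

In this section we describe $\alpha$ approximately by $O(N)$ binary digits, using a code which does not depend on $\mu$. As in [9], orthants are decomposed dyadically in only $m-1$ coordinates. In the last coordinate we use nested sets of cuts, a device familiar from fractional cascading [17]. Let $\mathcal G=\{0,1/q,\dots,1\}^m$. A *slab* is a set $\{x:(j-1)/q<x_i\le j/q\}$.

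**LEMMA 1.** *There is a set $\mathcal H_\ell$ of at most $e^{CN}$ functions on $\mathcal G$, depending only on $m$ and $\ell$, with the following property. Let $\alpha,\mu$ be as in A, where $\mu$ is carried by $(0,1]^m$ and gives each slab mass at most $2/q$. With probability at least $0.99$, some $h\in\mathcal H_\ell$ satisfies*
$$|\alpha(O_x)-h(a)|\le C(\ell^{m/2}q^{-1/2}+\ell n^{-1/2})\tag{2.1}$$
*for all $x\in[0,1]^m$ and $a\in\mathcal G$ with $\max_i|x_i-a_i|\le2/q$.*

PROOF. 1. Let $I$ range over the products of $m-1$ dyadic subintervals of $(0,1]$, open on the left and of length at least $1/q$. Make these boxes a tree with root $(0,1]^{m-1}$: the parent of $I$ is obtained by replacing its first side of length less than one by the dyadic parent of that side. Each box has at most $2(m-1)$ children.

A set $T\subset\{1/q,\dots,(q-1)/q\}$ cuts $I\times(0,1]$ into $|T|+1$ pieces along the last coordinate. Call $T$ *admissible for $I$* if every piece has $\mu$-mass at most $2/q$. The full set is admissible for the root, and a set admissible for a box is admissible for its children. Starting from the root, choose inclusion-minimal admissible sets $T_I$, each contained in the set chosen for the parent.

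By minimality, any two adjacent pieces have total mass greater than $2/q$. Hence $|T_I|\le q\mu(I\times(0,1])$. Every point of $(0,1]^{m-1}$ lies in $(\ell+1)^{m-1}$ boxes, so
$$\sum_I|T_I|\le q(\ell+1)^{m-1}\le CN.\tag{2.2}$$
To specify all the $T_I$, use $q$ digits for the root. Then, for each cut of each box, use $2(m-1)$ digits to say which children retain it. By (2.2), at most $e^{CN}$ systems $\{T_I\}$ arise as $\mu$ varies.

2. For $a\in\mathcal G$, fix a partition $\mathcal I(a)$ of $\prod_{i<m}(0,a_i]$ into at most $\ell^{m-1}$ of the boxes. Let $t_I(a)$ be the largest member of $T_I\cup\{0\}$ not exceeding $a_m$. Then
$$\alpha(O_a)=\sum_{I\in\mathcal I(a)}\alpha\big(I\times(0,t_I(a)]\big)+\alpha(A_a),$$
where $A_a$ is a nonrandom set with $\mu(A_a)\le2\ell^{m-1}/q$. Apply (1.4), with $t=C\ell$, to all the $A_a$ and all the slabs. With probability at least $0.995$, every $|\alpha(A_a)|$, and every $\sup_x|\alpha(A\cap O_x)|$ with $A$ a slab, is bounded by an expression of the form on the right of (2.1). The same is then true of $|\alpha(O_x)-\alpha(O_a)|$ for the pairs $x,a$ in the lemma. To see this, change one coordinate at a time; each change involves at most three slabs.

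3. For $t\in T_I$, round $q^{1/2}\alpha(I\times(0,t])$ to an adjacent integer $b_{I,t}$, and put $b_{I,0}=0$. Hoeffding's inequality for independent unbiased roundings shows that they can be chosen so that, for every $a$, the sum of the rounding errors at the pairs $(I,t_I(a))$, $I\in\mathcal I(a)$, is at most $C\ell^{m/2}$ in absolute value. On the event of paragraph 2, (2.1) then holds with
$$h(a)=q^{-1/2}\sum_{I\in\mathcal I(a)}b_{I,t_I(a)}.$$

Each piece $A$ has $Eq^{1/2}|\alpha(A)|\le2^{1/2}$. By (2.2) and Markov's inequality, with probability at least $0.995$ the successive differences of the $b_{I,t}$ in $t$ have total absolute value, summed over all $I$, at most $CN$. There are at most $e^{C'N}$ integer sequences whose length and total absolute value are at most $CN$. Let $\mathcal H_\ell$ consist of the functions obtained from all these sequences and all the systems of paragraph 1. This proves the lemma.

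## 3. The coverage of the sample d.f.

Lemma 1 puts the deviation near one of a limited number of functions. We must show that it is near zero with comparable probability. We do this first for random signs, by the pigeonhole method of partial coloring [18]. The iteration is stopped, and B applied, as soon as we can afford to prescribe all the remaining signs. This avoids the loss of a logarithm. Write $\lambda(s)=\log^{m-1/2}(2s)$.

**LEMMA 2.** *There is a constant $B=B(m)$ such that, for points $z_1,\dots,z_k$, weights $w_i\in\{0,1\}$, independent fair signs $\xi_i$, and real $s$ with $1\le s\le k$,*
$$P\Big\{\Big\|\sum_i\xi_iw_i\delta_{z_i}\Big\|\le B(k/s)^{1/2}\lambda(s)\Big\}\ge e^{-Bs}.\tag{3.1}$$

PROOF. Write $V(\xi)$ for the sum. We use induction on $k$. Let $s_0\ge2$ be a large constant. For $B$ large, (3.1) follows from A if $s\le s_0$. It follows from result B if $k\le32s$, since a single choice of signs has probability $2^{-k}$. Suppose therefore that $s>s_0$ and $k>32s$.

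Replace each coordinate by its rank divided by $k$, breaking ties arbitrarily. This cannot decrease $\|V\|$. Let $\ell$ be the largest integer for which the exponent $CN$ of Lemma 1 (with $C\ge1$) is at most $s$. Then $q\le k$, so that lemma applies. It gives at most $e^s$ fixed functions, one of which is, with probability at least $\frac12$, within
$$\Delta=C(k/s)^{1/2}\lambda(s)$$
of $V(\xi)$. If $\xi'$ is an independent copy of $\xi$, Schwarz's inequality yields
$$P\{\|V(\xi)-V(\xi')\|\le2\Delta\}\ge e^{-s}/4.$$
The probability that $\xi$ and $\xi'$ agree in more than $3k/4$ places is at most $e^{-k/8}\le e^{-s}/8$.

Let $\zeta_i=\xi_i$ where $\xi_i\ne\xi_i'$, and let $\zeta_i$ be a fresh fair sign elsewhere. The $\zeta_i$ are independent fair signs, and
$$V(\zeta)=\tfrac12\big(V(\xi)-V(\xi')\big)+\sum_{\xi_i=\xi_i'}\zeta_iw_i\delta_{z_i}.$$
When the last sum has at most $3k/4$ terms, pad it with zero weights and apply the induction hypothesis with $\lfloor3k/4\rfloor$ and $5s/6$. With probability at least $\frac18e^{-s-5Bs/6}$ we obtain
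$$\|V(\zeta)\|\le\big(C+0.9^{1/2}B\big)(k/s)^{1/2}\lambda(s).$$
This gives (3.1) when $B$ is large.

**LEMMA 3.** *There is a constant $B'=B'(m)$ such that, for every $F$ and $1\le s\le n$,*
$$P_F\{\|S_n-F\|\le B'(ns)^{-1/2}\lambda(s)\}\ge e^{-B's}.\tag{3.2}$$

PROOF. For $s\le3/2$ this follows from A. For $s>3/2$ it suffices to deduce the assertion for $(n,s)$ from that for $(2n,2s/3)$.

Take $2n$ observations and independent fair signs $\xi_i$. Reverse $|\sum\xi_i|/2$ of the majority signs, chosen at random. The resulting vector $\zeta$ is uniformly distributed among the sign vectors with sum zero. Hence the observations with $\zeta_i=1$ form a sample of size $n$ from $F$. Since $|\sum\xi_i|\le\|\sum\xi_i\delta_{Z_i}\|$, its sample d.f. satisfies
$$\|S_n-S_{2n}\|=\frac1{2n}\Big\|\sum\zeta_i\delta_{Z_i}\Big\|\le\frac1n\Big\|\sum\xi_i\delta_{Z_i}\Big\|.$$
By Lemma 2, whatever the observations, this is at most $2^{1/2}B(ns)^{-1/2}\lambda(s)$ with conditional probability at least $e^{-Bs}$. Therefore
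$$\|S_n-F\|\le\big((3/4)^{1/2}B'+2^{1/2}B\big)(ns)^{-1/2}\lambda(s)$$
with probability at least $e^{-2B's/3-Bs}$. This proves (3.2), provided $B'\ge11B$.

## 4. Procedures for narrower bands

We next correct $S_n$ by the members of $\mathcal H_\ell$. This is possible for the statistician because the code does not depend on $F$.

Use the representation C. Let $U_i(0)=0$, and let $U_i(1)<\dots<U_i(n)$ be the ordered $i$th coordinates of the $U_j$. Put
$$\kappa_i(z)=\#\{j:Z_{ji}\le z_i\}.$$
The $\kappa_i$ are observable, and $U_i(\kappa_i(z))$ is the largest of the $U_i(\cdot)$ not exceeding $F_i(z_i)$. We note that there are at most $(n+2)^p$ nondecreasing maps from $\{0,\dots,n\}$ to $\{0,1/p,\dots,1\}$.

**LEMMA 4.** *If $Cn^{-1}\log n\le\epsilon\le cn^{-1/2}$, then $\log M_n(\epsilon)\le CL^{2m-1}/r^2$.*

PROOF. Let $\ell$ be the least integer with $q\ge KL^m/r^2$, where $K$ is a large constant. For small $r$ we have $\ell\le4L\le4\log n$ and $N\le CL^{2m-1}/r^2$. The right side of (2.1), divided by $n^{1/2}$, is then at most $\epsilon/2$.

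Form $\alpha$ from the $U_j$ with $\eta_j=1$, and put $x(z)=(U_i(\kappa_i(z)))_{i\le m}$. With probability tending to one, all the marginal spacings of the $U_j$, including those at the ends, are at most $3n^{-1}\log n$. In that case
$$|S_n(z)-n^{-1/2}\alpha(O_{x(z)})-F(z)|=|G(x(z))-F(z)|\le3mn^{-1}\log n\le\epsilon/2.\tag{4.1}$$

If $q^4\ge n$, let $\Psi$ be the set of all nondecreasing maps from $\{0,\dots,n\}$ to $\{0,1/q,\dots,1\}$. If $q^4<n$, let $\Psi$ contain only $\kappa\mapsto\lfloor q\kappa/n\rfloor/q$. In either case $\log|\Psi|\le Cq\ell\le CN$. There are $\psi_i\in\Psi$ with $|\psi_i(\kappa)-U_i(\kappa)|\le2/q$ for all $i,\kappa$. This is always so in the first case, and is so with probability tending to one in the second, by the inequality of [1].

List all the functions
$$S_n(z)-n^{-1/2}h\big(\psi_1(\kappa_1(z)),\dots,\psi_m(\kappa_m(z))\big),\qquad h\in\mathcal H_\ell,\ \psi_i\in\Psi.$$
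There are at most $e^{CN}$ of them. The hypothesis forces $n$ to be large, so (4.1) and Lemma 1 complete the proof.

**LEMMA 5.** *For $\epsilon\le c$, the copulas can be covered by $\exp\{C\epsilon^{-1}\log^m(1/\epsilon)\}$ balls of radius $\epsilon$.*

PROOF. Put $u=\log(1/\epsilon)$. Take $n=\lceil Ku^{m-1}/\epsilon\rceil$, and let $q$ be the least power of two exceeding $Ku/\epsilon$. Suppose $K$ is large and $\epsilon$ is small. By Lemma 1, for each copula $G$ there are an $n$-point sample d.f. $G_n$ and an $h\in\mathcal H_\ell$ with
$$|G(a)-G_n(a)+n^{-1/2}h(a)|\le C\big(\ell^{m/2}(qn)^{-1/2}+\ell/n\big)\le\epsilon/2\qquad(a\in\mathcal G).$$
Rounding an argument down to $\mathcal G$ changes $G$ by at most $m/q\le\epsilon/2$. There are at most $q^{mn}$ restrictions of $G_n$ to $\mathcal G$. Since $n\ell+N\le Cu^m/\epsilon$, the lemma follows.

**LEMMA 6.** *If $C/n\le\epsilon\le c$, there is a procedure which lists at most*
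$$\exp\{C\epsilon^{-1}(\log^m(1/\epsilon)+\log n)\}$$
*functions, one of which is within $\epsilon$ of $F$ with probability at least $e^{-C/\epsilon}$, for every $F$. If $n\epsilon\ge C\log n$, this probability is at least $0.95$.*

PROOF. Let $p=\lceil6m/\epsilon\rceil$. List the functions $g(\psi_1(\kappa_1(z)),\dots,\psi_m(\kappa_m(z)))$, where $g$ runs through the centers given by Lemma 5 for $\epsilon/2$, and the $\psi_i$ are nondecreasing maps into $\{0,1/p,\dots,1\}$.

Suppose that, in every coordinate, each interval $((j-1)/p,j/p]$ contains one of the $U$'s. Then $\psi_i(\kappa)=\lfloor pU_i(\kappa)\rfloor/p$ satisfies $|\psi_i(\kappa_i(z))-F_i(z_i)|\le3/p$, and by C the list succeeds.

If $n\ge mp$, we may reserve $p$ observations for each coordinate, so this event has probability at least $(p!/p^p)^m\ge e^{-mp}$. Its probability is also at least $1-mpe^{-n/p}$. These bounds prove the lemma.

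## 5. A family of unfavorable d.f.'s

We now construct $e^{cN}$ d.f.'s which are well separated and hard to tell apart. Their separation is verified by integration against the exponential of a Gaussian field. Such exponentials are Kahane's multiplicative chaos [19], and here they play the part of the Riesz products of [20]. The test function gains a factor $\ell^{1/2}$ over the quadratic mean bound. This is the gain expressed by the small ball theorems [4], [6], [7], and we do not claim it as new. The further point is to take the unknown density to be an exponential as well. Its amplitude can then be raised by a second factor $\ell^{1/2}$ without loss of positivity.

Throughout, $\ell$ is large, $[0,1)^m$ is regarded as a torus, and hats denote Fourier coefficients. Let $\Lambda$ be the set of integer vectors $k$ with no zero component. Say that $k\in\Lambda_s$ if $2^{j_i-1}\le|k_i|<2^{j_i}$ for positive integers $j_i$ with sum $s$. Thus $|\Lambda_s|=2^s\binom{s-1}{m-1}$ for $s\ge m$, and $\Lambda_s$ is empty otherwise.

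Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to one for $\frac12\le|y|\le1$ and vanishing outside $\frac14<|y|<2$. Put
$$\gamma_j(y)=2^{-j}\sum_k\chi(k/2^j)e^{2\pi\mathrm iky},\qquad \Gamma_s(x)=\sum_{\substack{j_1+\dots+j_m=s\\ j_i\ge1}}\ \prod_i\gamma_{j_i}(x_i).$$
The numbers $2^s\hat\Gamma_s(k)$ lie in $[0,3^m]$, are at least one on $\Lambda_s$, and vanish outside $\bigcup_{|t|\le m}\Lambda_{s+t}$.

Let $Y$ be the real stationary Gaussian field with mean zero and covariance $\Gamma_\ell$. Its variance is $v=\Gamma_\ell(0)\asymp\ell^{m-1}$. For a small constant $\delta$, to be fixed below, define
$$\beta_0=\delta\ell^{-(m-2)/2},\qquad f_\beta=\exp(\beta Y-\beta^2v/2),\qquad R_\beta=f_\beta-1-\beta Y.$$
For a signed measure or a density $\sigma$, and any integer $t$, write
$$|\sigma|_t^2=v^{-1}\sum_{k\in\Lambda_{\ell+t}}|\hat\sigma(k)|^2.$$
Let $\theta(t)=2^{t/4}$ for $t\ge0$ and $\theta(t)=2^{3t/4}$ for $t<0$.

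The variance of $\beta Y$ may be of order $\ell$, so $R_\beta$ is not small pointwise. The next lemma shows that it is small at the frequencies which matter.

**LEMMA 7.** *If $\delta\le c$ and $0<\beta\le\beta_0$, then, with $C$ independent of $\delta$,*
$$E|R_\beta|_t^2\le C\beta^4\theta(t),\qquad E\Big(\int f_\beta-1\Big)^2\le C\beta^4v2^{-\ell}.\tag{5.1}$$

PROOF. For almost every $x$ there are integers $p_i\ge1$ such that the distance from $x_i$ to the nearest integer lies in $(2^{-p_i-1},2^{-p_i}]$. Put $p(x)=\sum p_i$. The set where $p(x)=p$ has measure at most $p^{m-1}2^{-p}$.

Two summations by parts give $|\gamma_j(x_i)|\le C4^{-(j-p_i)_+}$. If $\sum j_i=s$ and $a=\sum(j_i-p_i)_+$, then $a\ge(s-p)_+$ and $|j_i-p_i|\le a+|s-p|$. So at most $C(1+a+|s-p|)^{m-1}$ vectors $j$ have a given $a$. Summing over $a$,
$$|\Gamma_s(x)|\le C(1+|s-p|)^{m-1}4^{-(s-p)_+}.\tag{5.2}$$

Put $u=p-\ell$. From (5.2) and $|\Gamma_\ell|\le v$ we obtain
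$$\beta^2|\Gamma_\ell|\le C\beta^2\min(\ell,1+|u|)^{m-1}\le C\delta^2(1+|u|).$$
The stationary field $R_\beta$ has mean zero and covariance $H=e^{\beta^2\Gamma_\ell}-1-\beta^2\Gamma_\ell$. Since $|e^y-1-y|\le y^2e^{|y|}$, for small $\delta$ we have
$$|H(x)|\le C\beta^4(1+|u|)^{2m-2}\,2^{|u|/8}\,16^{-(-u)_+}.\tag{5.3}$$

Now $E|\hat R_\beta(k)|^2=\hat H(k)\ge0$, and $p^{m-1}\le Cv(1+|u|)^{m-1}$. Hence (5.2) and (5.3) give
$$E|R_\beta|_t^2\le\frac{2^{\ell+t}}{v}\int\Gamma_{\ell+t}H\le C\beta^4\sum_u(1+|t-u|)^{m-1}2^{-|t-u|}\theta(u).$$
As $\theta(u)\le2^{3|t-u|/4}\theta(t)$, the first inequality of (5.1) follows. The left side of the second equals $\int H$, and it is obtained by integrating (5.3). This proves the lemma.

We shall use the seminorms
$$\|\sigma\|_{(a)}^2=\sum_t2^{-at}|\sigma|_t^2\quad(a=\tfrac12,\tfrac32),\qquad[\sigma]^2=\sum_t\min(1,2^{-3t/2})|\sigma|_t^2.$$
They vanish on constant densities. Since $\beta_0\le\delta$, Lemma 7 gives, for $0<\beta\le\beta_0$,
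$$E\|f_\beta/\beta-Y\|_{(1/2)}^2+E[f_\beta/\beta-Y]^2\le C\delta^2.\tag{5.4}$$

**LEMMA 8.** *There is a constant $\eta>0$ such that the following holds for large $\ell$. Let $\beta>0$, and let $Q$ be a chance positive measure on $[0,1)^m$, defined jointly with $Y$, whose total mass $W$ satisfies*
$$E\{[Q/\beta-Y]^2+(W-1)^2\}\le\eta^2.\tag{5.5}$$
*Then any event of probability at least $\frac12$ contains $J\ge e^{cN}$ outcomes, all with $W\ge\frac12$, at which the values $P_1,\dots,P_J$ of $Q/W$ have the following property. For some seminorm $D$ on signed measures,*
$$1\le D(P_j-P_{j'})\le9\quad(j\ne j'),\qquad D(\sigma)\le\|\sigma\|/d,\qquad d=c\beta\ell^{m/2}2^{-\ell}.\tag{5.6}$$

PROOF. We divide the proof into four paragraphs.

1. For a signed measure $\sigma$ and a smooth real function $\nu$, put
$$\mathcal B(\sigma,\nu)=\frac{2^\ell}{v}\sum_{k\in\Lambda}\frac{\hat\sigma(k)\overline{\hat\nu(k)}}{\prod_i(\mathrm ik_i)}.$$
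Since $\prod|k_i|\ge2^{s-m}$ on $\Lambda_s$, Schwarz's inequality gives
$$|\mathcal B(\sigma,\nu)|\le2^m\|\sigma\|_{(3/2)}\|\nu\|_{(1/2)}.\tag{5.7}$$

Let $b$ be the function of period one equal to $\frac12-y$ on $[0,1)$. Its Fourier coefficients are $1/(2\pi\mathrm ik)$ for $k\ne0$, and its mean is zero. For $x,y\in[0,1)$,
$$b(x-y)=1\{y\le x\}-\int_0^11\{y\le s\}\,ds+(\tfrac12-x)1\{y\le1\}.$$
Hence $|\int\prod_ib(x_i-y_i)\,d\sigma(y)|\le3^m\|\sigma\|$. By Parseval's identity,
$$|\mathcal B(\sigma,\nu)|\le C2^\ell v^{-1}\|\sigma\|\int|\nu|.\tag{5.8}$$

2. Let $Y^\#$ have Fourier coefficients $\hat Y(k)\prod_i(-\mathrm i\operatorname{sgn}k_i)$. It is real and has the same law as $Y$. On the space of possible values of $Y$,
$$\langle y,y'\rangle=\mathcal B(y,y'^{\#})=\frac{2^\ell}{v}\sum_k\frac{\hat y(k)\overline{\hat y'(k)}}{\prod_i|k_i|}$$
is an inner product, and $\langle y,y\rangle\asymp\sum_t|y|_t^2$. Thus $\rho=E\langle Y,Y\rangle\asymp1$. Since $E|\hat Y(k)|^2\le C2^{-\ell}$, the covariance operator of $Y$ for this inner product has norm at most $C/N$. In particular, $\langle Y,Y\rangle$ has variance at most $C/N$.

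Take as test function
$$\nu=\beta_0^{-1}\exp(\beta_0Y^\#-\beta_0^2v/2).$$
Suppose $\eta\le1/220$, and let $\delta$ be small in terms of $\eta$. By Markov's inequality, (5.4), (5.5), and $E[Y]^2\le1$, the given event has a subset of probability at least $\frac14$ on which
$$[Q/\beta-Y]\le10\eta,\qquad|W-1|\le10\eta,\qquad[Y]\le10,$$
$$\rho/2\le\langle Y,Y\rangle\le2\rho,\qquad\int\nu\le20/\beta_0,\qquad\|\nu-Y^\#\|_{(1/2)}\le\eta.\tag{5.9}$$
On this subset $P=Q/W$ satisfies
$$[P/\beta-Y]\le220\eta.\tag{5.10}$$

For fixed $y$ with $\langle y,y\rangle\le2\rho$, the probability that $|\langle Y,y\rangle|>\rho/8$ is at most $2e^{-cN}$. We may therefore choose, one after another, at least $e^{c_0N}$ outcomes in the subset such that
$$|\langle Y_j,Y_{j'}\rangle|\le\rho/8\qquad(j\ne j').\tag{5.11}$$
Here $c_0$ does not depend on $\eta$ or $\delta$.

3. The low frequencies have large weight in (5.7), and we control them by discarding outcomes. Let $t_0\ge m$. For $t<-t_0$ we have $|Y|_t=0$, so (5.10) gives $|P_j/\beta|_t\le1$. The coefficients on $\Lambda_{\ell+t}$ lie in a space of real dimension at most $2^tN$. Its unit ball can be split into at most $(5\cdot4^{-t})^{2^tN}$ sets of diameter at most $4^t$.

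If $t_0$ is a large constant, the product of these numbers over $t<-t_0$ is at most $e^{c_0N/2}$. We can thus retain $J\ge e^{c_0N/2}$ outcomes with
$$|(P_j-P_{j'})/\beta|_t\le4^t\qquad(t<-t_0).$$
Together with (5.10), this yields
$$\|(P_j-P_{j'})/\beta-(Y_j-Y_{j'})\|_{(3/2)}^2\le2^{-t_0}+C2^{3t_0/2}\eta^2.\tag{5.12}$$

4. By (5.9), $\|Y_j\|_{(3/2)}$ and $\|\nu_j\|_{(1/2)}$ are bounded by constants independent of $t_0,\eta,\delta$. Choose first $t_0$ large, then $\eta$ small, and then $\delta$ as in paragraph 2. From (5.7), (5.9) and (5.12) we obtain, for all retained $i,j,j'$,
$$\big|\beta^{-1}\mathcal B(P_j-P_{j'},\nu_i)-\langle Y_j-Y_{j'},Y_i\rangle\big|\le\rho/8.$$
Define
$$D(\sigma)=\frac4{\rho\beta}\max_i|\mathcal B(\sigma,\nu_i)|.$$
By (5.9) and (5.11), $D(P_j-P_{j'})\le9$, and the choice $i=j$ gives $D(P_j-P_{j'})\ge1$ for $j\ne j'$. The remaining inequality of (5.6) follows from (5.8), (5.9), and $v\beta_0\asymp\ell^{m/2}$. This proves Lemma 8.

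From now on $\delta$ is fixed, and is so small that the right side of (5.4) is also at most $\eta^2/8$.

**LEMMA 9.** *For large $\ell$ and $0<\beta\le\beta_0$ there are $J\ge e^{cN}$ d.f.'s on $[0,1]^m$, at mutual distances at least $d=c\beta\ell^{m/2}2^{-\ell}$, whose densities satisfy $\int p_j^2\le e^{8\beta^2v}$.*

PROOF. By (5.1) and (5.4), the measure $Q$ with density $f_\beta$ satisfies (5.5). Since $E\int(f_\beta-1)^2=e^{\beta^2v}-1$, we may apply Lemma 8 to the event $\int(f_\beta-1)^2\le2(e^{\beta^2v}-1)$. At the chosen outcomes,
$$\int p_j^2=1+W^{-2}\int(f_\beta-W)^2\le1+8(e^{\beta^2v}-1)\le e^{8\beta^2v}.$$

## 6. Completion of the proofs

PROOF OF THEOREM 1. We first bound the coverage of an arbitrary procedure. Take the d.f.'s of Lemma 9, and suppose $d>2\epsilon$. Let $\varphi_j$ be the conditional probability, given the observations, that the estimate is within $\epsilon$ of the $j$th d.f. Then $\sum_j\varphi_j\le1$. Schwarz's inequality on $[0,1]^{mn}$ bounds the worst-case coverage by
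$$\frac1J\sum_j\int\varphi_jp_j^{\otimes n}\le\frac1J\Big(\sum_j\int\varphi_j^2\Big)^{1/2}\Big(\sum_j\Big(\int p_j^2\Big)^n\Big)^{1/2}\le J^{-1/2}e^{4n\beta^2v}.\tag{6.1}$$
Choose $\beta=\min\{\beta_0,c_1(2^\ell/n)^{1/2}\}$ with $c_1$ small. Then (6.1) is at most $e^{-cN}$, while
$$d\ge c\min\{\ell2^{-\ell},\ \ell^{m/2}(2^\ell n)^{-1/2}\}.\tag{6.2}$$

Let $\ell$ be the largest integer with $2^\ell\le c_2\min\{L/\epsilon,L^m/r^2\}$. Since $1/\epsilon\ge1/r^2=e^{2L}$, we have $\ell\ge L$ when $r$ is small. For $c_2$ small, (6.2) then gives $d>2\epsilon$. Also $N\ge2^\ell L^{m-1}\ge c\Phi_n(\epsilon)$. Hence $\log(1/\pi_n)\ge c\Phi_n$, and (1.2) gives the same lower bound for $\log M_n$.

For the reverse inequalities, let $K$ be a large constant. If $n\epsilon\ge K(\log n)^{m-1}$, then $\Phi_n=L^{2m-1}/r^2$, and Lemma 4 and (1.2) apply. Otherwise $L\asymp\log n\asymp\log(1/\epsilon)$ and $\Phi_n\asymp L^m/\epsilon$. In that case a random member of the list of Lemma 6 has coverage at least $e^{-C\Phi_n}$. The same lemma gives $\log M_n\le C\Phi_n$ when $n\epsilon\ge C\log n$. This proves Theorem 1.

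PROOF OF THEOREM 2. (a) Put $s=KL^{2m-1}/r^2$ with $K$ large. For small $r$ we have $\log(2s)\le3L$, so the radius in (3.2) is at most $\epsilon$. The hypothesis on $n\epsilon$ ensures that $s\le n$. Thus Lemma 3 gives $\log(1/\pi_n^*)\le CL^{2m-1}/r^2$. The rest follows from $\pi_n^*\le\pi_n$ and Theorem 1.

(b) Put $\beta=v^{-1/2}$, which is at most $\beta_0$ for large $\ell$. Let $X_1,\dots,X_M$ be uniform on $[0,1)^m$, independent of each other and of $Y$, where $M=KN$ and $K$ is a large integer. Define
$$Q=M^{-1}\sum_{i=1}^Mf_\beta(X_i)\delta_{X_i}.$$
For every $k$, including zero, $E|\hat Q(k)-\hat f_\beta(k)|^2\le e/M$. Since $\beta^2v=1$,
$$E[(Q-f_\beta)/\beta]^2\le\frac eK\sum_t\min(1,2^{-3t/2})\,2^t(1+t_+)^{m-1}\le C/K.$$
With (5.1) and (5.4), this shows that (5.5) holds for large $K$ and $\ell$. By Fubini's theorem we can fix the $X_i$, with no ties in any coordinate, so that (5.5) still holds. Lemma 8 now supplies $P_1,\dots,P_J$, all carried by these $M$ points.

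Let $n\le M$, and suppose that each $P_j$ is within $d/4$ of a signed measure $\sigma_j$ carried by $n$ of the points. By (5.6),
$$\tfrac12\le D(\sigma_j-\sigma_{j'})\le\tfrac{19}2\qquad(j\ne j').$$
The measures on a given set of $n$ points form an $n$-dimensional space. Comparison of volumes, after passing to the quotient by the kernel of $D$, shows that this space contains at most $39^n$ of the $\sigma_j$. Therefore
$$e^{cN}\le\binom Mn39^n\le(39eKN/n)^n.$$
This is false if $n\le c_3N$, for a small constant $c_3$. Choose the least $\ell$ with $n\le c_3N$. Then some $P_j$ has no such approximation, and
$$d\asymp\ell^{m-1/2}/N\asymp n^{-1}(\log n)^{m-1/2}.$$

To obtain a continuous $F$, spread each atom of this $P_j$ uniformly over a closed cube about it, the cubes being so small that their projections on each axis are disjoint. Any set of atoms cut out by an orthant is also cut out by an orthant which contains or misses each cube entirely. Hence collapsing the cubes to their centers cannot increase $\|\sigma-F\|$ when $\sigma$ is carried by the cubes. This proves Theorem 2.

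PROOF OF THEOREM 3. The upper bound is Lemma 5. For the lower bound take $\beta=\beta_0$ in Lemma 9, so that $d\asymp\ell2^{-\ell}$ and $\int p_j^2\le e^{C\ell}$.

By Schwarz's inequality, there is a uniform grid of at most $e^{C\ell}$ points of $[0,1]$ between adjacent points of which each marginal d.f. increases by at most $d/(4m)$. Round the values of the marginals on this grid down to multiples of $d/(4m)$. The rounded sequences are monotone, so the number of possible results is at most $e^{C\ell/d}\le e^{C2^\ell}$.

Since $m\ge2$, we have $2^\ell=o(N)$. Thus $e^{cN}$ of our d.f.'s have the same rounded marginals, and their corresponding marginals differ by at most $d/(2m)$. By C, their copulas are at mutual distances at least $d/2$. Choose the largest $\ell$ for which $d>4\epsilon$. No ball of radius $\epsilon$ contains two of these copulas, and $N\asymp\epsilon^{-1}\log^m(1/\epsilon)$. This proves Theorem 3.

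## 7. Further remarks

**A.** The lower end of the range in Theorem 1 is sharp up to a constant, because $\pi_n(\epsilon)=0$ for $\epsilon<1/(2n+2)$. To see this, let $F$ put equal masses on $n+1$ independent uniform points. Distinct d.f.'s of this form are at distance at least $1/(n+1)$, so a successful estimate determines all the atoms. But at least one atom is unobserved, and its conditional law is still uniform.

**B.** The gap between Theorems 1 and 2 has no analogue in one dimension. There $\|S_n-F\|\le1/n$ whenever each interval $((j-1)/n,j/n]$ contains one of the underlying uniform variables. So $S_n$ has coverage at least $n!/n^n$ already at half-width $1/n$.

**C.** We have determined the logarithms of the coverages only up to constant factors. We do not know whether $\log\pi_n^*(\epsilon)/\log\pi_n(\epsilon)\to1$ whenever $n^{1/2}\epsilon\to0$ and $n\epsilon/(\log n)^{m-1/2}\to\infty$. Theorem 2(b) shows that no such extension of [2] can reach the width $cn^{-1}(\log n)^{m-1/2}$.
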